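# The Exact Range of Finite Termination of RapMinos for the ℓ_p Eν–SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

The RapMinos algorithm of Barbero, Takeda and López trains the Eν–SVM when the reduced convex hulls of the two classes overlap. It was stated to reach a local minimum in finitely many steps for every regularization norm $\ell_{p\ge1}$. We determine the pairs of norm $p$ and dimension $n$ for which the method, in exact arithmetic, stops on all such data. It does so if and only if $p=2$ or $n<n_p$, where $n_p=3$ for $p\in\{1,\infty\}$, $n_p=4$ for $1<p<2$, and $n_p=5$ for $2<p<\infty$. For every other pair and every $\nu\in(0,1)$ we construct data on which RapMinos, from its own initialization, runs forever and converges to a non–stationary point. The objective value there can be any large multiple of the optimum. In dimension $n_p$ the failure persists on an open set of starting points. For $2<p<\infty$ it occurs where the norm is analytic, and is caused by an attracting self–similar cycle. Finally, for $1<p<\infty$ we give a modified updating direction that reaches a strict local minimum in finitely many steps in every dimension.

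**Keywords:** Eν–SVM, reduced convex hulls, RapMinos, finite termination, zigzagging

## 1. Introduction

Consider a binary classification problem with samples $(X_i,y_i)\in\mathbb R^n\times\{\pm1\}$, $i=1,\dots,m$, and let $M_\pm=\{i:y_i=\pm1\}$. Given $\nu$, put $\eta=2/(\nu m)$ and form the reduced convex hulls

$$\mathcal U_\pm=\Big\{\sum_{i\in M_\pm}\lambda_iX_i:\ \sum_{i\in M_\pm}\lambda_i=1,\ 0\le\lambda_i\le\eta\Big\}.$$

Barbero et al. (2015) showed that the Eν–SVM of Pérez-Cruz et al. (2003), with $\ell_p$ regularization, is equivalent to

$$\min_{\|W\|_p=1}f(W),\qquad f(W)=\max_{g\in\mathcal M}g\cdot W,\qquad \mathcal M=\mathcal U_--\mathcal U_+.\tag{1}$$

We say that the hulls *overlap* if $0$ is interior to $\mathcal M$, that is, if $f(W)>0$ for all $W\neq0$. This is the non–convex case that motivates the Eν–SVM, and we assume it throughout.

To solve (1) they proposed RapMinos. It starts at the difference of the class barycenters, follows the steepest direction tangent to the $\ell_p$ sphere up to the next breakpoint of $f$, and rescales. Their Theorem 20 asserts that a local minimum is found after finitely many steps. The argument given is that $f$ has finitely many linear regions and decreases strictly. This excludes a return to the same point, but it does not exclude infinitely many returns to the same boundary between regions. Here we find out exactly when such returns are possible.

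Zigzagging has a long history. Wolfe (1972) showed that a feasible direction method can converge to a non–optimal point, using an objective whose gradient is not Lipschitz. Steepest descent with exact line search can fail on convex piecewise linear functions (Hiriart-Urruty and Lemaréchal, 1993, Chapter VIII). Asl and Overton (2020) gave a non–smooth failure, for inexact line searches, that survives perturbation of the starting point. These examples do not settle the present question: RapMinos never steps past a breakpoint, and its only source of curvature is the fixed $\ell_p$ sphere. On the positive side, Takeda and Sugiyama (2008) proved finite termination for a different Eν–SVM method, based on successive linear programs.

Our answer is summarized in Table 1.

| Norm | Stops on all overlapping data | Can run forever |
|---|---|---|
| $p=1$ or $p=\infty$ | $n\le2$ | $n\ge3$ |
| $1<p<2$ | $n\le3$ | $n\ge4$ |
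| $p=2$ | every $n$ | never |
| $2<p<\infty$ | $n\le4$ | $n\ge5$ |

Table 1: Termination of RapMinos in exact arithmetic.

In more detail, we contribute the following:

- We prove all the positive entries of the table, for arbitrary starting points.
- For each negative entry and each $\nu\in(0,1)$, we construct data on which the barycenter initialization leads to a non–stationary limit. In the smallest failing dimension, so do all nearby initializations.
- For each $p\ne2$, we deduce that no function of $m$ and $n$ bounds the number of steps, even for data in general position.
- For $1<p<\infty$, we modify the updating direction so that a strict local minimum is always reached, and no face of $\mathcal M$ is visited twice.

The main construction is the one for $2<p<\infty$. There the direction field is analytic and non–zero at the limit, so the directions converge and nevertheless bounce between two fixed hyperplanes forever. We analyze this by a weighted rescaling, in the manner used for Fuller's chattering phenomenon in optimal control (Zelikin and Borisov, 1994). Xie (2026) recently applied a rescaled return map to the failure of BFGS on non–smooth functions.

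Section 2 fixes the algorithm, and Section 3 proves termination in low dimensions. Section 4 builds the counterexamples. Section 5 presents the modified algorithm and completes the classification, and Section 6 discusses what remains open. One computation is deferred to the Appendix.

## 2. The RapMinos Iteration

We write $|\cdot|$ for the Euclidean norm. The subdifferential $\partial f(W)=\{g\in\mathcal M:g\cdot W=f(W)\}$ is a face of $\mathcal M$.

Let $N(W)$ be the normal to the $\ell_p$ sphere chosen by Barbero et al. (2015, Appendix C). For $p<\infty$ it is

$$N_i(W)=\operatorname{sign}(W_i)|W_i|^r,\qquad r=p-1,$$

with $N_i=0$ when $W_i=0$. For $p=\infty$ it equals $\operatorname{sign}(W_i)$ on the coordinates of largest modulus and $0$ on the others. In all cases it is a positive multiple of an element of $\partial\|W\|_p$. Let $\Pi_W$ be the orthogonal projection onto $N(W)^\perp$.

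Given a unit vector $W_t$, put $G_t=\partial f(W_t)$. An iteration does the following.

1. Find $g_t\in G_t$ minimizing $|\Pi_{W_t}g|$, and set $d_t=-\Pi_{W_t}g_t$. Stop if $d_t=0$.
2. Let $s_t>0$ be the first breakpoint of $s\mapsto f(W_t+sd_t)$.
3. Set $W_{t+1}=(W_t+s_td_t)/\|W_t+s_td_t\|_p$.

The *barycenter initialization* is the normalized difference between the means of the positive and the negative class.

The original paper locates the breakpoint by watching for ties with the $\lceil1/\eta\rceil$–th point of each class in margin order. In our counterexamples $1/\eta$ is not an integer, and these ties are exactly the breakpoints. That paper also allows a stopping tolerance on $\|d_t\|_\infty$. Our positive results hold with tolerance zero. Our counterexamples have $\inf_t|d_t|>0$, so after scaling the data they defeat any prescribed tolerance.

**Lemma 1** *If $d_t\ne0$, then $s_t$ is finite and*

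$$g_t\in G_t\cap G_{t+1},\qquad G_{t+1}\not\subseteq G_t,\qquad f(W_{t+1})\le f(W_t)-s_t|d_t|^2.$$

**Proof** Optimality of $g_t$ gives $g\cdot d_t\le g_t\cdot d_t=-|d_t|^2$ for all $g\in G_t$. Hence

$$f(W_t+sd_t)=g_t\cdot(W_t+sd_t)=f(W_t)-s|d_t|^2,\qquad 0\le s\le s_t.$$

Since $f\ge0$, the step is finite, and the identity shows $g_t\in G_{t+1}$. The slope increases at $s_t$, so some $g\in G_{t+1}$ has $g\cdot d_t>-|d_t|^2$. This $g$ is not in $G_t$. Finally, $d_t\perp N(W_t)$ implies $\|W_t+s_td_t\|_p\ge1$, so rescaling does not increase $f$. ■

We call $W$ *stationary* if $\partial f(W)$ contains a real multiple of an element of $\partial\|W\|_p$. Every local minimum of (1) is stationary, and so is every point at which RapMinos stops.

**Remark 2** Stopping does not by itself imply local optimality. Take $\eta=1$, four positive samples at the origin, and the negative samples $(1,0)$, $(0,\pm1)$, $(-2,0)$. RapMinos starts and stops at $(1,0)$, which is a strict local maximum for every $p<\infty$. The method of Section 5 removes this problem as well.

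## 3. Structure of Infinite Runs

We first show that an infinite run must approach its limit along a fixed direction. It is convenient to drop the normalization. Set $Z_0=W_0$ and

$$Z_{t+1}=Z_t+\bar s_td_t,\qquad \bar s_t=s_t\|Z_t\|_p,$$

so that $W_t=Z_t/\|Z_t\|_p$.

**Lemma 3** *Let $1<p<\infty$ and suppose the run is infinite. Then $\sum_t\bar s_t<\infty$, and $Z_t\to Z_\infty$, $d_t\to d_\infty$ with $Z_\infty,d_\infty$ linearly independent. Moreover, there is $g_\infty$ such that, for all large $t$,*

$$g_\infty\in G_t\subseteq g_\infty+E,\qquad E=\{Z_\infty,d_\infty\}^\perp.$$

**Proof** Suppose $d_t\to0$ along a subsequence. Refine it so that $G_t=G$ is fixed, $W_t\to\bar W$ and $g_t\to\bar g\in G$. Then $\bar g$ is parallel to $N(\bar W)$ and $\bar g\cdot\bar W=f(\bar W)$. Thus $\bar g=f(\bar W)\nabla\|\bar W\|_p$, and Hölder's inequality gives $f(W_t)=\bar g\cdot W_t\le f(\bar W)$. This is impossible, because $f(W_t)$ decreases strictly to $f(\bar W)$.

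Therefore $\inf|d_t|>0$, and Lemma 1 gives $\sum s_t<\infty$. The directions are bounded, so

$$\|Z_t\|_p\le\|Z_{t+1}\|_p\le(1+Cs_t)\|Z_t\|_p.$$

It follows that $\sum\bar s_t<\infty$ and $Z_t\to Z_\infty\ne0$. Write $\Pi=\Pi_{Z_\infty}$.

Discard an initial part of the run, so that every remaining pair $(G_t,G_{t+1})$ occurs infinitely often. Each remaining face $G$ then lies in the hyperplane $\{g:g\cdot Z_\infty=f(Z_\infty)\}$. The map $\Pi$ is injective there, because $N(Z_\infty)\cdot Z_\infty>0$. So $|\Pi g|$ has a unique minimizer $\hat g(G)$ on $G$. By compactness, $g_t\to\hat g(G)$ along the times at which $G_t=G$.

Passing to the limit in $g_t\in G_{t+1}$ along the occurrences of a fixed pair gives $\hat g(G_t)\in G_{t+1}$. Hence $|\Pi\hat g(G_t)|$ decreases strictly whenever $\hat g(G_t)$ changes. There are finitely many faces, so $\hat g(G_t)$ is eventually a constant $g_\infty$. Consequently $d_t\to d_\infty=-\Pi g_\infty$. This vector is non–zero and orthogonal to $N(Z_\infty)$, so it is independent of $Z_\infty$.

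With $\tau_t=\sum_{j\ge t}\bar s_j$ we obtain

$$Z_t=Z_\infty-\tau_td_\infty+o(\tau_t).\tag{2}$$

Let $g$ belong to a face that occurs infinitely often. Then $(g-g_\infty)\cdot Z_t=0$ for infinitely many $t$. By (2), $g-g_\infty$ is orthogonal to both $Z_\infty$ and $d_\infty$. ■

Two dimensions are thus taken up by the limit point and the limit direction. The zigzag has to fit in the remaining ones.

**Proposition 4** *RapMinos stops from every starting point if $n\le2$; if $n=3$ and $1<p<\infty$; and if $n=4$ and $2\le p<\infty$.*

**Proof** By Lemma 1, each $G_{t+1}$ is a proper face of $\mathcal M$ with more than one point. For $n=1$ there is no such face. For $n=2$ it is an edge, which determines $W_{t+1}$, and strict decrease prevents an edge from recurring.

Now let $1<p<\infty$ and suppose the run is infinite. For large $t$, the $G_t$ are faces of the polytope $P=\mathcal M\cap(g_\infty+E)$ and contain $g_\infty$. The relation $G_{t+1}\not\subseteq G_t$ excludes both $G_t=P$ and $G_{t+1}=\{g_\infty\}$. Hence, eventually,

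$$0<\dim G_t<\dim P\le n-2,$$

which forces $n\ge4$.

Let $n=4$ and $p\ge2$. Then $P$ is a polygon, $g_\infty$ is one of its vertices, and $G_t$ alternates between the two edges $[g_\infty,g_\infty-\ell_1]$ and $[g_\infty,g_\infty-\ell_2]$. The vectors $\ell_1,\ell_2$ form a basis of $E$. The pair $y_t=(\ell_1\cdot Z_t,\ell_2\cdot Z_t)$ has signs $(0,+)$ and $(+,0)$ in turn. Also $g_t=g_\infty$, by Lemma 1.

Define $\psi(Z)=-(\ell_1-\ell_2)\cdot\Pi_Zg_\infty$. Then

$$\bar s_t\,\psi(Z_t)=(\ell_1-\ell_2)\cdot(Z_{t+1}-Z_t)=\pm(|y_t|+|y_{t+1}|),$$

with alternating signs. Let $Z_t^0$ be the orthogonal projection of $Z_t$ onto $E^\perp$. Since $p\ge2$, the function $\psi$ is Lipschitz near $Z_\infty$, and so

$$|\psi(Z_t)-\psi(Z_t^0)|\le C|y_t|\le C\bar s_t|\psi(Z_t)|.$$

As $\bar s_t\to0$, the numbers $\psi(Z_t^0)$ also alternate strictly in sign for large $t$. By (2), $Z_t^0$ is a positive multiple of $Z_\infty-\tau_t'd_\infty$ with $0<\tau_t'\to0$. Since $\psi$ is invariant under positive scaling, $\psi(Z_\infty-\tau d_\infty)$ changes sign infinitely often as $\tau\downarrow0$.

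On the other hand, $|N|^2\psi$ is a quadratic polynomial in $N$. Along this ray, each $N_i$ is either analytic at $\tau=0$ or a multiple of $\tau^r$. Hence

$$|N|^2\psi=h_0(\tau)+\tau^rh_1(\tau)+\tau^{2r}h_2(\tau)$$

with analytic $h_j$. Merge the terms whose exponents differ by an integer. The non–zero terms that remain have distinct leading exponents. So the sum either vanishes identically or has a constant sign for small $\tau>0$, a contradiction. ■

## 4. Zigzags and Traps

We now show that Proposition 4 cannot be extended by a single dimension for any $p\neq2$. All our examples stay within one linear region of $f$ and bounce between two of its walls.

### 4.1 From Traps to Data Sets

Given independent linear forms $\ell_1,\ell_2$, a *zigzag* of a vector field $v$ is an infinite sequence $z_{t+1}=z_t+s_tv(z_t)$, with $s_t>0$, such that $(\ell_1\cdot z_t,\ell_2\cdot z_t)$ has signs

$$(+,+),\ (+,0),\ (0,+),\ (+,0),\ (0,+),\ \dots$$

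The field of interest is the RapMinos direction in a region with gradient $g$:

$$D(W)=-\Pi_Wg=-g+\lambda(W)N(W),\qquad\lambda=\frac{g\cdot N}{|N|^2}.$$

**Definition 5** *A trap for the $\ell_p$ norm is a quadruple $(g,\ell_1,\ell_2,W^*)$ with the following properties.*

1. *$g\cdot W^*>0$ and $\ell_1\cdot W^*=\ell_2\cdot W^*=0$.*
2. *$g$ is not a multiple of any element of $\partial\|W^*\|_p$.*
3. *Every neighborhood $U$ of $W^*$ contains a non–empty open set, each of whose points starts a convergent zigzag of $D$ contained in $U$. The map $N$ is continuous at every iterate of these zigzags.*

**Lemma 6** *Suppose there is a trap in $\mathbb R^{n_0}$, $n_0\ge3$. Let $n\ge n_0$, $\nu\in(0,1)$ and $K>1$. Then there is a data set in $\mathbb R^n$ with overlapping hulls, of size depending only on $\nu$ and $n$, with the following property. From the barycenter initialization RapMinos runs forever, $\inf|d_t|>0$, and $W_t$ converges to a non–stationary point $W_\infty$ with*

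$$f(W_\infty)\ge K\min_{\|W\|_p=1}f(W).$$

*If $n=n_0$, the same holds for all nearby starting points. If the trap is rational, the data can be taken rational.*

**Proof** If $n>n_0$, pad all vectors with zeros. Properties 1 and 2 persist, and padded zigzags are still zigzags.

*The data.* Each class will have $h=m/2$ points. Choose $h$ so that $\nu h$ is not an integer, $k=\lfloor\nu h\rfloor\ge1$, and $j=h-k-3\ge2(n-1)$. Then $\eta=1/(\nu h)$. A linear function is maximized over a reduced hull by giving weight $\eta$ to the $k$ best points and weight $\mu=1-k\eta\in(0,\eta)$ to the next one.

Take an orthogonal basis $b_1,\dots,b_{n-1}$ of $(W^*)^\perp$ such that $g$ lies in the plane $V=\operatorname{span}(W^*,b_1)$. For parameters $c,\Lambda,\varepsilon,\theta$ and a point $Z_0$, put

$$L=\frac{(h-3k-1)g+\theta(\ell_1+\ell_2)-cZ_0}{j}.$$

The classes are as follows.

- Positive: $k$ copies of $-g$, the point $0$, and $h-k-1$ copies of $g$.
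- Negative: $k$ copies of $g$; the three points $0,-\theta\ell_1,-\theta\ell_2$; the points $L\pm\Lambda b_1$ and $L\pm\varepsilon b_i$ for $2\le i<n$; and $j-2(n-1)$ copies of $L$.

The difference of the barycenters is $cZ_0/h$.

*Overlap.* Consider first $\theta=0$ and $Z_0=W^*$, and fix $c>0$ so large that $L\cdot W^*<0$. Denote the objective by $f_{\Lambda,\varepsilon}$. It is convex and even in each of $\Lambda$ and $\varepsilon$, so $f_{\Lambda,\varepsilon}\ge f_{\Lambda,0}\ge f_{0,0}$.

We have $f_{\Lambda,\varepsilon}(W^*)=2k\eta\,g\cdot W^*>0$ for all $\Lambda,\varepsilon$. The barycenters belong to the reduced hulls, so also $f_{0,0}(-W^*)\ge c|W^*|^2/h>0$. Thus $f_{\Lambda,0}$ is positive near the directions $\pm W^*$, uniformly in $\Lambda$.

Now give weight $\eta$ to the better of $L\pm\Lambda b_1$, and put the remaining negative–class weight on the copies of $g$ and $0$. This shows $f_{\Lambda,0}(W)\ge\eta\Lambda|b_1\cdot W|-C|W|$, with $C$ independent of $\Lambda$. We can therefore fix $\Lambda$ so that $f_{\Lambda,0}(W)>0$ whenever $W$ has a non–zero component in $V$. For $W\perp V$ the same choice of weights, applied to $L\pm\varepsilon b_i$, gives

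$$\eta\varepsilon\max_{i\ge2}|b_i\cdot W|\le f_{\Lambda,\varepsilon}(W)\le\varepsilon\max_{i\ge2}|b_i\cdot W|.$$

So the hulls overlap for every $\varepsilon>0$. Fix $\varepsilon$ so small that $f(W^*)/\|W^*\|_p>2Kf(b_2)/\|b_2\|_p$.

*Local form.* By continuity and property 2, we can choose $\theta>0$ and a closed ball $U$ about $W^*$ so small that the following holds for every $Z_0\in U$. The hulls overlap. No point of $U$ is stationary, and $|D|$ is bounded below on $U$. The ratio $f(W)/\|W\|_p$ is at least $K$ times the optimum on $U$. Finally, in a neighborhood of $U$,

$$f(W)=2k\eta\,g\cdot W+\mu\theta\max\{0,\,-\ell_1\cdot W,\,-\ell_2\cdot W\}.\tag{3}$$

For (3), note that at $W^*$ the three points $0,-\theta\ell_1,-\theta\ell_2$ have margin zero. They lie strictly below the copies of $g$ and strictly above the last $j$ points.

*The run.* Choose $Z_0$ in the open set of property 3, and let $(Z_t)$ be its zigzag. At $Z_0$ the only subgradient is $2k\eta g$. If $\ell_i\cdot Z_t=0$, the subgradients are $2k\eta g-\zeta\ell_i$ with $0\le\zeta\le\mu\theta$, and

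$$|\Pi_{Z_t}(2k\eta g-\zeta\ell_i)|^2=|2k\eta D(Z_t)|^2+4k\eta\zeta\,\ell_i\cdot D(Z_t)+\zeta^2|\Pi_{Z_t}\ell_i|^2.$$

Here $\ell_i\cdot D(Z_t)>0$, because $\ell_i\cdot Z_{t+1}>0$. So the minimum is at $\zeta=0$, and RapMinos moves along $D(Z_t)$. By (3), the first breakpoint is $Z_{t+1}$. Hence $W_t=Z_t/\|Z_t\|_p$ for all $t$.

For $n=n_0$, this argument applies to every starting point in the same open set. For a rational trap, the $b_i$, the parameters and $Z_0$ can all be chosen rational. ■

### 4.2 The Polyhedral Norms

**Proposition 7** *For $p=1$ and $p=\infty$ there is a rational trap in $\mathbb R^3$.*

**Proof** Use the following data, where $\xi$ and $y$ are linear forms vanishing at $W^*$.

| $p$ | $W^*$ | $g$ | $\xi$ | $y$ |
|---|---|---|---|---|
| $1$ | $(1,0,5)$ | $(-4,0,1)$ | $(W_3-5W_1)/17$ | $2W_2$ |
| $\infty$ | $(6,6,5)$ | $(-1,-1,3)$ | $(12W_3-5W_1-5W_2)/41$ | $2(W_1-W_2)$ |

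Let $\ell_1=\xi-y$ and $\ell_2=\xi+y$. Properties 1 and 2 are immediate.

Consider a point near $W^*$ with $y\ne0$. For $p=1$ we have $D=(3,-\operatorname{sign}y,-2)$. For $p=\infty$ we have $D=(0,1,-3)$ if $y>0$, and $D=(1,0,-3)$ if $y<0$. In all cases, a step of size $s$ sends $(\xi,y)$ to $(\xi-s,\ y-2s\operatorname{sign}y)$.

From $0<|y|\le\xi$, the step $s=(\xi+|y|)/3$ lands on the opposite wall, at $\xi'=(2\xi-|y|)/3\in(0,2\xi/3)$. The steps sum to the initial value of $\xi$. So every point close to $W^*$ with $0<y<\xi$ starts the required zigzag. ■

### 4.3 Norms with 1 < p < 2

Here $N$ is continuous but not Lipschitz, which lets us adapt the mechanism of Wolfe (1972).

**Proposition 8** *For $1<p<2$ there is a rational trap in $\mathbb R^4$.*

**Proof** We have $0<r<1$. Choose a rational $c$ with $2^r<c<2$. Write $W=(\xi,y,W_3,W_4)$ and take

$$W^*=(0,0,1,2),\qquad g=(0,0,-c,1),\qquad\ell_1=\xi-2y,\qquad\ell_2=\xi+2y.$$

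Then $g\cdot W^*=2-c>0$, while $g\cdot N(W^*)=2^r-c<0$. This gives properties 1 and 2. It also gives $\lambda\le-\lambda_0<0$ near $W^*$.

Let $0<y\le\xi/2$ and $\kappa=y/\xi$. With $\sigma=s|\lambda|$, a step sends $(\xi,y)$ to $(\xi-\sigma\xi^r,\ y-\sigma y^r)$. It reaches the wall $\ell_2=0$ at $\sigma=(\xi+2y)/(\xi^r+2y^r)$, where

$$\xi'=\frac{2(\kappa^r-\kappa)}{1+2\kappa^r}\,\xi\in(0,2\xi/3).$$

In particular $\sigma<\xi^{1-r}$. The case $y<0$ is symmetric. As long as the iterates stay near $W^*$, the steps therefore sum to at most $C\xi_0^{1-r}$. Since $|D|\le|g|$, they do stay near $W^*$ if the starting point is close enough. Every such starting point with $0<y<\xi/2$ gives a convergent zigzag. ■

### 4.4 An Analytic Trap

For $p>2$ the previous mechanism is unavailable, as the proof of Proposition 4 shows. A fifth dimension allows a different one. A polygonal path deviates from the integral curve of $D$ by an amount that depends on its step lengths. If long and short steps alternate, this deviation can push the path toward the two walls in turn.

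The model for this behavior is the field

$$v_0(u,y,a,b)=-(1,\ u,\ u^2,\ y)$$

in the wedge $\beta_1a\le b\le\beta_2a$. Use the scaled variables $Y=y/u^2$ and $A=a/u^3$, and write the step as $s=\sigma u$. A step acts by

$$(Y,A)\mapsto\left(\frac{Y-\sigma}{(1-\sigma)^2},\ \frac{A-\sigma}{(1-\sigma)^3}\right).\tag{4}$$

The step from the wall $b=\beta_1a$ to the wall $b=\beta_2a$, and the step back, are respectively

$$\sigma=\frac{(\beta_2-\beta_1)A}{\beta_2-Y}\qquad\text{and}\qquad\sigma=\frac{(\beta_1-\beta_2)A}{\beta_1-Y}.\tag{5}$$

Let $\Phi_1$ and $\Phi_2$ be the map (4) with these two choices of $\sigma$.

**Lemma 9 (Attracting cycle)** *There are rational numbers $Y_1<\beta_1<\beta_2<Y_2$ and $A_1,A_2>0$ such that*

$$\Phi_1(Y_1,A_1)=(Y_2,A_2),\qquad\Phi_2(Y_2,A_2)=(Y_1,A_1).$$

*The corresponding steps $\sigma_1,\sigma_2$ lie in $(0,1)$, and the Jacobian of $\Phi_2\circ\Phi_1$ at $(Y_1,A_1)$ has spectral radius less than $1$.*

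The proof is in Appendix A. The cycle carries over to every analytic field that satisfies a rank condition.

**Lemma 10** *Let $v$ be analytic near $0\in\mathbb R^4$, and suppose that*

$$e_1=v(0),\qquad e_2=v'(0)e_1,\qquad e_3=\tfrac12v''(0)(e_1,e_1),\qquad e_4=v'(0)e_2$$

*are linearly independent. Then there are linear forms $\ell_1,\ell_2$ with the following property. For every $\epsilon>0$, a non–empty open set of points start zigzags that converge to $0$ and satisfy $|z_t|<\epsilon$ and $\sum s_t<\epsilon$. If the $e_i$ are rational, so are the forms.*

**Proof** Introduce coordinates by $z=-ue_1+ye_2-ae_3-be_4$, and set $\ell_1=b-\beta_1a$, $\ell_2=\beta_2a-b$. Substitute $(y,a,b)=(Yu^2,Au^3,Bu^3)$. Taylor's formula gives $v(z)=e_1-ue_2+u^2e_3+ye_4+O(u^3)$. In the new coordinates this reads

$$v=v_0+u^3(E_1,E_2,E_3,E_4),$$

where the $E_i$ are analytic in $(u,Y,A,B)$ for small $|u|$ and bounded $Y,A,B$. A step $s=\sigma u$ gives

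$$\begin{aligned}u'&=u(1-\sigma+\sigma u^3E_1),&y'&=u^2(Y-\sigma+\sigma u^2E_2),\\ a'&=u^3(A-\sigma+\sigma uE_3),&b'&=u^3(B-\sigma Y+\sigma uE_4).\end{aligned}$$

It lands on the wall $b'=\beta a'$ when

$$\sigma=\frac{\beta A-B}{\beta-Y+u(E_4-\beta E_3)}.$$

With $\beta=\beta_2$, the resulting map $(u,Y,A,B)\mapsto(u',Y',A')$ is analytic near $(0,Y_1,A_1,\beta_1A_1)$. With $\beta=\beta_1$ it is analytic near $(0,Y_2,A_2,\beta_2A_2)$. Composing the two gives an analytic return map for the wall $B=\beta_1A$, in the variables $(u,Y,A)$.

This map preserves the plane $u=0$ and equals $\Phi_2\circ\Phi_1$ on it. Its Jacobian at the fixed point $(0,Y_1,A_1)$ is therefore block triangular. The eigenvalues are those of Lemma 9, together with $(1-\sigma_1)(1-\sigma_2)\in(0,1)$. So the return map is a local contraction in a suitable norm.

Take any $(u,Y,A,B)$ close enough to $(0,Y_1,A_1,\beta_1A_1)$, with $u>0$ and $B>\beta_1A$. These points form an open subset of the interior of the wedge. After two steps they are in the region of contraction. At every step $u$, $A$ and $\sigma$ remain positive, so the iterates form a zigzag. Since $u$ decreases geometrically, $z_t\to0$, and both $\sup|z_t|$ and $\sum s_t$ are $O(u_0)$. ■

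It remains to find a point of the $\ell_p$ sphere at which the rank condition holds.

**Proposition 11** *For every $p\in(1,\infty)$ other than $2$, there is a trap in $\mathbb R^5$ with all coordinates of $W^*$ positive. It can be taken rational if $p$ is rational.*

**Proof** Let $z$ range over the positive orthant of $\mathbb R^4$, with powers taken coordinatewise. For $\varepsilon>0$ and $c\in\mathbb R^4$, put $W=(\varepsilon z,1)$ and $g=(\varepsilon^rc,1)$. The identity

$$\frac{W+sD}{1+sD_5}=W+\frac{s}{1+sD_5}\,(D-D_5W)\tag{6}$$

shows that a short step along $D$, followed by rescaling to $W_5=1$, is a step along $D-D_5W$. In the variable $z$, this field is a constant positive multiple of

$$v^\varepsilon(z)=-c+\lambda z^r-(\lambda-1)\varepsilon^{1-r}z,\qquad\lambda=\frac{1+\varepsilon^{2r}c\cdot z^r}{1+\varepsilon^{2r}|z^r|^2}.$$

On compact subsets of the orthant, $\lambda-1$ and its derivatives are $O(\varepsilon^{2r})$. Hence $v^\varepsilon$ converges, with two derivatives, to $v^0(z)=z^r-c$ as $\varepsilon\to0$.

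Choose $z^*$ with distinct positive coordinates, and put

$$h_i=r(z_i^*)^{r-1},\qquad k_i=r(r-1)(z_i^*)^{r-2}.$$

Since $r\notin\{0,1\}$, the $h_i$ are distinct and non–zero, and the $k_i$ are non–zero. Choose $c$ so that $v^0_i(z^*)=h_i^3/k_i$. For $v^0$ at $z^*$, the $i$–th row of the matrix $(e_1,e_2,e_4,2e_3)$ is then

$$\frac{h_i^3}{k_i}\,(1,\ h_i,\ h_i^2,\ h_i^3).$$

This is a row–scaled Vandermonde matrix, so it is invertible. Fix $\varepsilon$ so small that the same matrix for $v^\varepsilon$ is invertible, and that $W^*=(\varepsilon z^*,1)$ has $g\cdot W^*>0$.

Apply Lemma 10 to $v^\varepsilon$ at $z^*$. Extend its forms to $\mathbb R^5$ by evaluating them at $(W_1,\dots,W_4)/\varepsilon-W_5z^*$. They vanish at $W^*$, which gives property 1. Property 2 holds because $v^\varepsilon(z^*)\ne0$.

By (6), zigzags of $v^\varepsilon$ lift to zigzags of $D$. The total step length is as small as we like, so the accumulated scale factors converge and stay close to $1$. Letting the initial scale vary near $1$ gives an open set in $\mathbb R^5$, which is property 3.

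If $p$ is rational with denominator $l$, take $\varepsilon$ and the $z_i^*$ to be $l$–th powers of rationals. Then $g$, $W^*$ and the $e_i$ are rational. ■

## 5. A Dual–Norm Updating Direction

The counterexamples exploit a mismatch: RapMinos selects its subgradient in Euclidean geometry, while the constraint uses the $\ell_p$ norm. We now remove that mismatch.

### 5.1 The Modified Algorithm

Let $1<p<\infty$ and $1/p+1/q=1$. For $g\neq0$ let $J(g)=\nabla\|g\|_q$, the unique vector with $\|J(g)\|_p=1$ and $g\cdot J(g)=\|g\|_q$.

We follow the steepest descent path of $f$ in the $\ell_p$ geometry. That such paths decrease $f(W)/\|W\|_p$ is known from the theory of nonlinear eigenvectors (Bungert and Burger, 2021, Proposition 3.1). For the Euclidean path of a piecewise linear function, see Hiriart-Urruty and Lemaréchal (1993, Chapter VIII). We add a step that leaves stationary points which are not minima.

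**Algorithm 1** (Dual–norm RapMinos). Given a unit vector $W_t$:

1. Let $g_t$ minimize $\|g\|_q$ over $G_t=\partial f(W_t)$.
2. If $\|g_t\|_q>f(W_t)$, set $d_t=-J(g_t)$.
3. Otherwise, take any $d_t\ne0$ with $g_t\cdot d_t=0$ and $g\cdot d_t\le0$ for all $g\in G_t$. Stop if there is none.
4. Move along $d_t$ to the first breakpoint of $f$, and normalize.

Step 1 is an $\ell_q$ nearest–point problem. Step 3 reduces to linear feasibility problems, by linear programming duality.

**Theorem 12** *Let $1<p<\infty$ and let the hulls overlap. From any starting point, Algorithm 1 decreases $f$ strictly, visits each face of $\mathcal M$ at most once, and stops at a strict local minimum of (1). In particular, it takes at most $3^m$ steps.*

**Proof** By Hölder's inequality, $\|g_t\|_q\ge g_t\cdot W_t=f(W_t)$, with equality exactly when $W_t=J(g_t)$. In both kinds of step, $g_t$ maximizes $g\cdot d_t$ over $G_t$. For step 2 this is the optimality condition of step 1. So $f(W_t+sd_t)=g_t\cdot(W_t+sd_t)$ up to the breakpoint $s_t$. The breakpoint exists because $g_t\cdot d_t\le0$ and $f$ is coercive.

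In step 2, $f\ge0$ gives $s_t\le f(W_t)/\|g_t\|_q<1$, and therefore

$$f(W_{t+1})\le\frac{f(W_t)-s_t\|g_t\|_q}{1-s_t}<f(W_t).$$

In step 3 the direction is tangent to the sphere. Along it $f$ stays constant, while the norm grows strictly by strict convexity. So again $f(W_{t+1})<f(W_t)$.

As in Lemma 1, $G_{t+1}$ contains $g_t$ and a point $g'$ with $(g'-g_t)\cdot d_t>0$. We claim that

$$(g'-g_t)\cdot J(g_t)<0.$$

In step 2 this is immediate. In step 3 it follows from $(g'-g_t)\cdot(W_t+s_td_t)=0$ and $W_t=J(g_t)$. So moving from $g_t$ toward $g'$ lowers the $\ell_q$ norm, and $\|g_{t+1}\|_q<\|g_t\|_q$.

The number $\|g_t\|_q$ depends only on the face $G_t$, so no face recurs. A proper face is determined by marking each sample as above, tied with, or below the $\lceil1/\eta\rceil$–th sample of its class. This gives the bound $3^m$.

At termination, $\max_{g\in G_t}g\cdot d>0$ for every non–zero $d\perp g_t$. By compactness, $f(W_t+d)\ge f(W_t)+c|d|$ for such $d$, with $c>0$. Since $g_t$ is normal to the sphere at $W_t$, we also have $\|W_t+d\|_p=1+o(|d|)$. Every unit vector near $W_t$ is the normalization of such a point $W_t+d$. Hence $W_t$ is a strict local minimum. ■

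### 5.2 The Full Classification

Recall that $n_p=3$ for $p\in\{1,\infty\}$, $n_p=4$ for $1<p<2$, and $n_p=5$ for $2<p<\infty$.

**Theorem 13** *Consider RapMinos in exact arithmetic, on data in $\mathbb R^n$ with overlapping hulls.*

1. *If $p=2$ or $n<n_p$, it stops at a stationary point from every starting point. For $p=2$ it takes at most $3^m$ steps.*
2. *If $p\ne2$ and $n\ge n_p$, then for every $\nu\in(0,1)$ and $K>1$ there is a data set on which it runs forever from the barycenter initialization. The iterates converge to a non–stationary point whose value is at least $K$ times the optimum. The size of the data set depends only on $\nu$ and $n$, and the data can be rational if $p$ is rational or infinite. For $n=n_p$, the same behavior occurs from all nearby starting points.*

**Proof** Part 2 is Lemma 6 applied to Propositions 7, 8 and 11. For $p\ne2$, part 1 is Proposition 4.

Let $p=2$. On $G_t$ we have $\Pi_{W_t}g=g-f(W_t)W_t$, and so $|\Pi_{W_t}g|^2=|g|^2-f(W_t)^2$. Thus RapMinos picks the same $g_t$ as Algorithm 1, and it stops exactly when $|g_t|=f(W_t)$. Otherwise it moves along

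$$W_t+sd_t=(1+sf(W_t))\left(W_t-\frac{s}{1+sf(W_t)}\,g_t\right)$$

until $g_t$ ceases to be a subgradient. Up to scaling, this is step 2 of Algorithm 1. Theorem 12 now gives the bound. ■

The data in part 2 are specially constructed. However, a general position assumption cannot restore a bound on the number of steps.

**Corollary 14** *Let $p\ne2$, $n=n_p$ and $\nu\in(0,1)$. There is an $m$ such that, for every $T$, RapMinos takes more than $T$ steps from the barycenter initialization on a non–empty open set of data sets of size $m$ with overlapping hulls.*

**Proof** Perturb all the samples of Lemma 6 slightly. The overlap persists, and so do the strict inequalities between the groups of margins. Hence (3) still holds, with slightly changed $g,\ell_1,\ell_2$. In the unperturbed run, each step meets a single wall transversally, the next direction points strictly away from that wall, and $N$ is continuous at each iterate. So the first $T+1$ steps depend continuously on the data. ■

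## 6. Conclusions and Further Work

The finite termination claimed in Theorem 20 of Barbero et al. (2015) holds in all dimensions for exactly one $\ell_p$ norm, the Euclidean one. For every other $p$ it holds up to dimension two, three or four, and fails from the next dimension on. Replacing $\ell_1$ or $\ell_\infty$ by a nearby smooth norm, as that paper suggests, only raises the threshold by one or two dimensions. For $1<p<\infty$, the full conclusion is recovered by measuring subgradients in the dual norm and adding a step that leaves non–minimal stationary points.

Our results concern exact arithmetic. An implementation that treats near ties as ties will eventually regard both walls as active, so the counterexamples do not contradict the reported experiments. We have not decided whether RapMinos stops for almost all data when $n\ge n_p$: our infinite runs are stable in the starting point, but we do not claim that they are stable in the data. We have also not evaluated Algorithm 1 empirically.

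## Appendix A. Proof for Lemma 9 (Attracting Cycle)

We exhibit a two–parameter family of cycles and show that one of them has a nilpotent Jacobian.

**The cycles.** For $0<w<x<1$ put

$$\sigma_1=1-x,\quad\sigma_2=1-w,\quad R=xw,\quad S_1=\sigma_1+x^3\sigma_2,\quad S_2=\sigma_2+w^3\sigma_1,$$

$$Y_1=\frac{\sigma_1+x^2\sigma_2}{1-R^2},\qquad Y_2=\frac{\sigma_2+w^2\sigma_1}{1-R^2},\qquad A_i=\frac{S_i}{1-R^3},$$

$$\beta_1=\frac{\sigma_1Y_1+x^3\sigma_2Y_2}{S_1},\qquad\beta_2=\frac{\sigma_2Y_2+w^3\sigma_1Y_1}{S_2}.$$

Then

$$\delta:=Y_2-Y_1=\frac{\sigma_1\sigma_2(x-w)}{1-R^2}>0.$$

Both $\beta_i$ are strict convex combinations of $Y_1$ and $Y_2$. Since $x^3S_2<S_1$, the weight of $Y_2$ is larger in $\beta_2$. Hence $Y_1<\beta_1<\beta_2<Y_2$.

Substitution gives

$$Y_1=\sigma_1+x^2Y_2,\qquad A_1=\sigma_1+x^3A_2,\qquad\beta_1A_1=\sigma_1Y_1+x^3\beta_2A_2.$$

The same identities hold with the indices exchanged and $w$ in place of $x$. They imply that the two steps (5) equal $\sigma_1$ and $\sigma_2$, and that $\Phi_1,\Phi_2$ exchange the points $(Y_i,A_i)$.

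**The Jacobians.** Define

$$P_1=1-2xY_2,\quad Q_1=1-3x^2A_2,\quad P_2=1-2wY_1,\quad Q_2=1-3w^2A_1,$$

$$\kappa_1=\frac1{\beta_2-Y_1}=\frac{S_2}{\sigma_2\delta},\qquad\kappa_2=\frac1{\beta_1-Y_2}=-\frac{S_1}{\sigma_1\delta}.$$

From (5) we get $d\sigma=\sigma_i(\kappa_i\,dY+dA/A_i)$. With $\rho_1=x$ and $\rho_2=w$, differentiating (4) shows that the Jacobian of $\Phi_i$ is

$$\mathbf J_i=\begin{pmatrix}\rho_i^{-2}&0\\0&\rho_i^{-3}\end{pmatrix}\left[I-\sigma_i\begin{pmatrix}P_i\\Q_i\end{pmatrix}\begin{pmatrix}\kappa_i&1/A_i\end{pmatrix}\right].$$

The matrix $\mathbf J_1$ is singular exactly when $1-\sigma_1(\kappa_1P_1+Q_1/A_1)=0$. After multiplication by $x-w$, this condition reads $H=0$, where

$$H=(x-w)\left(1-\frac{\sigma_1Q_1}{A_1}\right)-\frac{S_2(1-R^2)P_1}{\sigma_2^2}.$$

In that case the kernel of $\mathbf J_1$ is spanned by $(P_1,Q_1)$, and its image by $(x,-A_1\kappa_1)$. The matrix $\mathbf J_2$ sends the latter vector to

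$$\Big(w^{-2}(x+\omega P_2),\ \ w^{-3}(\omega Q_2-A_1\kappa_1)\Big),\qquad\omega=\sigma_2\Big(\frac{A_1\kappa_1}{A_2}-\kappa_2x\Big)=\frac{S_1(1-R)}{\sigma_1\delta}.$$

This is parallel to $(P_1,Q_1)$ exactly when $T=0$, where

$$T=wQ_1\left(P_2+\frac{x\sigma_1\delta}{S_1(1-R)}\right)-P_1\left(Q_2-\frac{\sigma_1A_2}{\sigma_2(1-R)}\right).$$

So $H=T=0$ implies $\mathbf J_1\mathbf J_2\mathbf J_1=0$, and hence $(\mathbf J_2\mathbf J_1)^2=0$.

**A common zero.** We use the Poincaré–Miranda theorem (see Kulpa, 1997). It states that two continuous functions on a square have a common zero if the first is $\le0$ on the left side and $\ge0$ on the right side, and the second is $\le0$ on the bottom and $\ge0$ on the top.

The formulas for $H$ and $T$ are continuous on the closed quadrilateral

$$\Omega=\{(x,w):\ 0\le w\le\tfrac12,\ \ w\le x\le\tfrac{1+w}2\},$$

which is homeomorphic to a square. We check its four sides.

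*Left side, $x=w$.* Here $Y_2=1/(1+x)$, so $P_1=(1-x)/(1+x)>0$ and $H<0$.

*Right side, $x=(1+w)/2$.* Expansion gives $(1-R^2)P_1=w^2\sigma_2^2/4$. Since $x\ge\frac12$ and $A_2\ge\sigma_2\ge\frac12$, we have $Q_1\le\frac58$. Also $A_1\ge\sigma_1$, $S_2\le1$ and $x-w\ge\frac14$. Therefore

$$H\ge\tfrac14\cdot\tfrac38-\tfrac1{16}>0.$$

*Bottom, $w=0$ and $0\le x\le\frac12$.* Here $Y_2=A_2=Q_2=1$, so $T=-x(1-2x)\le0$. The inequality is strict except at the two corners.

*Top, $w=\frac12$ and $\frac12\le x\le\frac34$.* Put

$$\tilde P=(1-R^2)P_1=1-\tfrac32x+\tfrac14x^2,\qquad\tilde Q=(1-R^3)Q_1=1-\tfrac{15}8x^2+\tfrac14x^3.$$

On this interval $\tilde P$ decreases to $\frac1{64}$, so $P_1>0$. The function $\tilde Q-\frac74\tilde P$ is concave, with endpoint values $\frac1{64}$ and $\frac3{128}$, so it is positive. Since $1-R^2\ge\frac{55}{64}$,

$$Q_1\ge\tilde Q\ge\tfrac74\cdot\tfrac{55}{64}\,P_1\ge\tfrac32P_1.$$

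We need three further bounds.

- The inequality $Y_1\le\frac23$ is equivalent to $(2x-1)(x-1)\le0$. Hence $P_2\ge\frac13$.
- We have $A_1\ge1-x+x^3/2\ge\frac{59}{128}>\frac49$. Hence $Q_2\le\frac23$.
- We have $A_2\ge S_2\ge\frac{17}{32}$ and $\sigma_1/(1-R)\ge\frac25$. Hence $\sigma_1A_2/(\sigma_2(1-R))\ge\frac{17}{40}$.

Together these give

$$T\ge\tfrac16Q_1-\left(\tfrac23-\tfrac{17}{40}\right)P_1\ge\left(\tfrac14-\tfrac{29}{120}\right)P_1>0.$$

So $H$ and $T$ have a common zero in $\Omega$. The strict signs above exclude the boundary, so this zero satisfies $0<w<x<1$. (Numerically it is near $(0.51,0.21)$; this is not used.)

The spectral radius of $\mathbf J_2\mathbf J_1$ vanishes there and depends continuously on $(x,w)$. Any sufficiently close rational pair therefore gives the cycle required. ■
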